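# Fidelities to constant-depth and uniform injective matrix product states from a size-independent number of random Pauli settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common randomized measurements use a classical prior to save measurement settings, but with random Pauli measurements their worst-case cost for fidelity estimation is exponential in the number $N$ of qubits. We show that post-processing alone removes this growth when the target is prepared by a constant-depth circuit, or is a translation-invariant injective matrix product state on a ring. For every experimental state and any fixed additive error $\epsilon$, a number of settings independent of $N$ suffices, with $\exp O(N^{1/3})$ shots per setting. For circuits with light cones of size $k$, the optimal worst-case number of random Pauli settings is $(1/\epsilon)^{2^{\Theta(k)}}$. The lower bound holds for large enough $k$ and $N$, for every estimator, and with unlimited shots. Our estimator has a small adjustable bias, which we prove to be necessary.

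*Introduction—* Classical shadows [1] and related randomized measurement protocols [2] let one collect data first and decide later what to estimate. Their cost has two parts: the number $N_U$ of settings and the number $N_M$ of shots per setting [3]. Changing the setting is often the slow step.

Vermersch, Rath, Sundar, Branciard, Preskill and Elben introduced common randomized measurements (CRM) to reduce $N_U$ [4]. They simulate the same settings on a classical prior $\sigma$ and use the result as a control variate. For the fidelity $F=\langle\psi|\rho|\psi\rangle$ of an $N$-qubit state $\rho$, with random Pauli settings, their bound is

$$
\mathbb V[\hat F_{\rm CRM}]\le\frac1{N_U}\Big(3^N\|\rho-\sigma\|_2^2+\frac{2^N}{N_M}\Big).\tag{1}
$$

They illustrate the method on shallow circuits, with matrix product states (MPS) as priors. A prior of fixed accuracy, however, only reduces the prefactor of $3^N$. We ask how far this factor can be lowered for such priors, using the same data.

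Known size-independent guarantees change the measurements. Direct fidelity estimation draws its settings from a distribution tailored to the target [6]. Yang, Chen, Li and Zhu obtain size-independent CRM bounds with global Clifford circuits [5]. For Pauli settings, they find numerically that $N_U$ grows exponentially even for a constant-depth magic cluster state. Parent-Hamiltonian witnesses [7], shadow overlaps and related bounds [8] use local data, but in general bracket $F$ without determining it to arbitrary accuracy.

Here we replace $3^N$ by a constant for all constant-depth targets and all translation-invariant injective MPS on a ring, at the price of a controlled bias. We cut the system at random into small clusters and apply a control variate to each one. A cluster then fluctuates only where $\rho$ has an excitation, and the estimator damps excitations strongly enough to pay for these fluctuations. We also prove a lower bound of matching form for circuits.

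Our last step, an analytic extrapolation, is borrowed from population recovery [9,10] and smoothed estimation [11]. Population recovery has also been applied to Pauli channels [12], and the exponent $N^{1/3}$ for shots is familiar from that literature. The new point is the bound on the number of settings, which holds for entangled targets and arbitrary $\rho$.

*Randomized measurements & local control variates—* A setting $U$ assigns an independent, uniformly random axis $X$, $Y$ or $Z$ to each qubit. We call an operator *$U$-diagonal* if it is diagonal in this product basis, so that each shot gives it a value.

For an operator $O$ supported on a set $A$, let $\mathcal S_U(O)$ be the $U$-diagonal operator whose value on outcome $\mathbf s$ is the shadow estimate $\mathrm{Tr}[O\bigotimes_i(3|s_i\rangle\langle s_i|-\mathbb 1)]$. Here $|s_i\rangle$ is the observed eigenvector. Each factor has trace $1$ and trace norm $3$. Hence $\mathcal S_U(O)$ is supported on $A$, depends only on the axes in $A$, and has norm at most $3^{|A|}\|O\|$. Its mean is $O$ [1].

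From now on the prior is the target, $\sigma=|\psi\rangle\langle\psi|$. Consider at most $N$ projectors $h_x$, each supported in a nonempty region $B_x$. Labels $x,y$ are *neighbors* if $B_x\cap B_y\ne\emptyset$, and a *cluster* is a nonempty connected set of labels. For a set $S$ of labels, write $B_S=\bigcup_{x\in S}B_x$ and $H_S=\sum_{x\in S}h_x$. Let $S^+$ consist of $S$ and its neighbors.

We call $\sigma$ *locally controlled*, with constants $\Delta\ge1$, $K\ge2$ and $0<\gamma\le1$, if such projectors exist with $|\{x\}^+|\le\Delta$ and the following properties.

1. **Gap.** $H=\sum_xh_x$ satisfies $H|\psi\rangle=0$ and $H\ge\gamma(\mathbb 1-\sigma)$.
2. **Local ground spaces.** Each cluster $C$ has a projector $P_C$ on $B_C$ with $h_xP_C=0$ for $x\in C$ and $\mathbb 1-P_C\le K^{|C|}H_{C^+}$.
3. **Local control variates.** Each cluster $C$ has a linear map $O\mapsto\hat O(U)$, defined on the span of nonempty products of the $h_x$ with $x\in C$. The operator $\hat O$ is $U$-diagonal and supported on $B_C$. It depends only on the axes of a fixed set of at most $|C|\log_3K$ qubits of $B_C$. Moreover,

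$$
\mathbb E_U\hat O=O,\qquad \|\hat O\|\le K^{|C|}\|O\|,\qquad P_C\hat OP_C=0\ \text{ for every }U.\tag{2}
$$

*Cluster-wise common randomized measurements—* We first estimate $\mathrm{Tr}(\rho e^{-zH})$ for small complex $z$. Fix a small $p>0$, specified in App. A, and define

$$
v_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}e^{-zH_{S'}},\qquad D_R=\sum_{S\subseteq R}p^{-|S|}v_S .
$$

The operator $v_S$ collects the terms of the exponential series that use exactly the labels in $S$. Both $v_S$ and $D_R$ factorize over connected components. If $R$ contains each label independently with probability $p$, then $\mathbb E_RD_R=\sum_Sv_S=e^{-zH}$.

We apply the control variate to each component $C$ of $R$:

$$
\hat D_C=\mathbb 1+\widehat{(D_C-\mathbb 1)},\qquad \hat D_R=\prod_C\hat D_C,\qquad \hat W(z)=\mathbb E_R\hat D_R.\tag{3}
$$

The average over $R$ is part of the post-processing. The operator $\hat W(z)$ is $U$-diagonal and entire in $z$. Different components occupy disjoint regions, so $\mathbb E_U\hat W(z)=e^{-zH}$. Property 2 gives $P_C|\psi\rangle=|\psi\rangle$, so Eq. (2) yields $\mathrm{Tr}[\sigma\hat W(z)]=1$ for every setting.

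The central estimate, proved in App. A of the Supplemental Material, is that every state $\rho$ satisfies

$$
\mathbb E_U\big|\mathrm{Tr}[\rho\hat W(z)]\big|^2\le1\qquad\text{whenever }\mathrm{Re}(1/z)\ge\zeta_0,\tag{4}
$$

where $\zeta_0$ is polynomial in $\Delta$ and $K$. In App. B we combine different values of $z$ to approximate the projector $\sigma$.

**Theorem 1.** *Let $\sigma$ be locally controlled and let $L\ge1$ be an integer. Put $\tau=e^2L^2/\gamma$, or $\tau=2L+2$ if the $h_x$ commute. There are a constant $\beta\le(\Delta K)^{O(1)}$ and an estimator $\hat F$ such that, for every $\rho$,*

$$
|\mathbb E\hat F-F|\le e^{-L}(1-F),\qquad
\mathbb V[\hat F]\le\frac{e^{\beta\tau}}{N_U}\Big(\|\rho-\sigma\|_1^2+\frac{e^{\beta N^{1/3}\tau^{2/3}}}{N_M}\Big).\tag{5}
$$

The operator $\rho-\sigma$ is traceless and has at most one negative eigenvalue, so $\|\rho-\sigma\|_1\le2\|\rho-\sigma\|_2$. Thus the factor $3^N$ in Eq. (1) becomes $4e^{\beta\tau}$.

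To count settings, suppose that $\frac12\|\rho-\sigma\|_1\le\delta\le1$. The choice $\delta=1$ assumes nothing about $\rho$. For an error $\epsilon\le\delta/3$, take $L=\lceil\ln(2\delta/\epsilon)\rceil$. By Chebyshev's inequality, $|\hat F-F|\le\epsilon$ with probability at least $2/3$ when

$$
N_U\ge60\,e^{\beta\tau}(\delta/\epsilon)^2,\qquad N_M\ge\delta^{-2}e^{\beta N^{1/3}\tau^{2/3}}.\tag{6}
$$

The data do not depend on the target. By taking medians, one data set serves any fixed finite list of targets, with an overhead logarithmic in the length of the list.

*Example 1: Constant-depth circuits—* Let $|\psi\rangle=V|0^N\rangle$. Suppose that $VYV^\dagger$ is supported in $A_x$ for every operator $Y$ on qubit $x$. We say that the *light cones have size $k$* if $|A_x|\le k$ and each qubit lies in at most $k$ of the sets $A_x$. A depth-$d$ circuit of two-qubit gates has $k\le2^d$, for any connectivity.

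Define

$$
h_x=V|1\rangle\langle1|_xV^\dagger,\quad J_x=\{y:A_y\cap A_x\neq\emptyset\},\quad B_x=\bigcup_{y\in J_x}A_y,\quad P_C=\prod_{y\in J_C}(\mathbb 1-h_y),
$$

where $J_C=\bigcup_{x\in C}J_x$. The $h_x$ commute, and property 1 holds with $\gamma=1$. Since $|J_x|\le k^2$, we can take $\Delta=k^6$. Property 2 follows from $C\subseteq J_C\subseteq C^+$.

If $Y$ is supported on $\bigcup_{x\in C}A_x$, then $V^\dagger YV$ commutes with all operators outside $J_C$. Hence $P_CYP_C=\mathrm{Tr}(\sigma Y)P_C$. The operators $O$ in property 3 satisfy $\mathrm{Tr}(\sigma O)=0$, so that property holds with $K=2\cdot3^k$ for

$$
\hat O=\mathcal S_U(O)-\mathrm{Tr}[\sigma\mathcal S_U(O)]\,\mathbb 1 .
$$

This is the CRM estimator of Ref. [4], applied to one cluster. Equation (6) shows that

$$
N_U=(\delta/\epsilon)^{2^{O(k)}}\tag{7}
$$

settings suffice for every $N$. This covers the magic cluster state of Ref. [5], which has $k=3$.

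*Example 2: Matrix product states—* Take a ring of $n$ sites with $b$ qubits each, and let

$$
|\psi\rangle\propto\sum_{s_1,\dots,s_n}\mathrm{Tr}(M^{s_1}\cdots M^{s_n})|s_1\dots s_n\rangle .
$$

Assume that the tensor is *injective*: for some $\ell_0$, the products of $\ell_0$ matrices $M^s$ span all $\chi\times\chi$ matrices.

Correlations can now have infinite range, so subtracting a number no longer gives $P_C\hat OP_C=0$. We instead subtract an operator measured on a short window next to the cluster. In App. C we show that every injective tensor has a Pauli pattern of constant length for which this cancellation is exact.

It follows that, for all large enough $n$, the state is locally controlled with constants that depend only on the tensor. Therefore

$$
N_U=\exp O\big(\log^2(\delta/\epsilon)\big)\tag{8}
$$

settings suffice, independently of $N$. The tensor need not be generic or weakly correlated.

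*Limits on further improvement—* The next result, proved in App. D, applies to any estimator that uses $N_U$ independent uniform Pauli settings. The estimator may know the exact outcome distribution of each setting.

**Theorem 2.** *There are absolute constants $c,k_0>0$ such that the following hold for $0<\delta\le1$.*

*(a) Let $k\ge k_0$, $\epsilon\le\delta/3$ and $N\ge k(9/4)^k\log_2(\delta/\epsilon)$. For some target with light cones of size $k$, achieving error $\epsilon$ with probability $2/3$ on all states with $\frac12\|\rho-\sigma\|_1\le\delta$ requires*

$$
N_U\ge\tfrac13(\delta/\epsilon)^{c\,(3/2)^k}.\tag{9}
$$

*(b) Let $N=4m$. For some depth-two target, every estimator that is unbiased on all states with $\frac12\|\rho-\sigma\|_1\le\delta$ has, on one of them,*

$$
\mathbb V[\hat F]\ge\delta^2\Big(\frac{(81/64)^m}{N_U}-4^{-m}\Big).\tag{10}
$$

Equations (7) and (9) determine the optimal number of settings as $(\delta/\epsilon)^{2^{\Theta(k)}}$ in this range. Part (b) includes CRM with any fixed prior, and shows that the bias in Theorem 1 cannot be dropped. Some hypothesis on the MPS is also needed: the GHZ state has bond dimension two, is not injective, and requires $\frac13(3/2)^N$ settings (App. D).

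The growth of the shot count with $N$ is forced by a known result. Let $|t\rangle$ have Bloch vector $(1,1,1)/\sqrt3$, and take the target $|t\rangle^{\otimes N}$. On mixtures of strings of $|t\rangle$ and $|t^\perp\rangle$, every Pauli setting acts as a bit-flip channel of rate $(1-1/\sqrt3)/2$. Theorem 3 of Polyanskiy, Suresh and Wu [10] then gives $N_UN_M\ge\exp\Omega(N^{1/3})$ for worst-case root-mean-square error below $1/3$.

*Conclusion and outlook—* For the two classes of targets treated here, the exponential number of settings in CRM fidelity estimation comes from the estimator, and the same data permit a size-independent number. Our constants are large, as Eq. (9) shows they must be in the worst case, and we make no claim about post-processing time. It remains open whether Eq. (8) can be made polynomial, and whether size independence holds for every unique gapped ground state.

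---

## Supplemental Material

### Appendix A: Statistical analysis of cluster-wise CRM

#### 1. Constants and single clusters

Set

$$
K_1=20K^3,\qquad K_2=2KK_1,\qquad p=\frac1{100\Delta^3K_2^2},\qquad \zeta_0=\frac8{p^2}.
$$

Fix $z$ with $\mathrm{Re}(1/z)\ge\zeta_0$, so that $\mathrm{Re}\,z\ge\zeta_0|z|^2$ and $|z|\le1/\zeta_0$. Define

$$
u=2|z|/p,\qquad w=(1-e^{-z})/p,\qquad a=1-|1-w|.
$$

Then $a\le|w|\le u\le p/4$. Also $\mathrm{Re}\,w\ge(\mathrm{Re}\,z-|z|^2)/p\ge(\zeta_0-1)pu^2/4$. Therefore

$$
a\ge\mathrm{Re}\,w-|w|^2/2\ge u^2/p.\tag{A1}
$$

The exponential series gives $\|v_S\|\le(e^{|z|}-1)^{|S|}\le(pu)^{|S|}$. The terms of $D_C$ with $|S|\le1$ sum to $\mathbb 1-wH_C$. This operator has norm at most $1+u^2|C|^2/2$, because $\mathrm{Re}\,w\ge0$. Hence

$$
\|D_C-\mathbb 1\|\le2^{|C|}u,\qquad\|D_C\|\le1+2^{|C|+1}u^2,\qquad D_{\{x\}}=\mathbb 1-wh_x.\tag{A2}
$$

By Eq. (2), $\|\hat D_C-\mathbb 1\|\le\xi_C:=(2K)^{|C|}u$.

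Write $Q_C=\mathbb 1-P_C$ and $\theta_C=K_1^{|C|}u^2$. Define the positive operators

$$
\Gamma_{\{x\}}=\mathbb 1-ah_x+\theta_{\{x\}}Q_{\{x\}},\qquad\Gamma_C=\mathbb 1+\theta_CQ_C\quad(|C|\ge2),
$$

and let $\Gamma_R$ be the product of the $\Gamma_C$ over the components of $R$.

We will use a standard counting bound [16]. In a graph of maximum degree $D$, at most $(eD)^{j-1}$ connected sets of size $j$ contain a given vertex.

#### 2. Fluctuations at fixed $R$

We claim that

$$
\big(\mathbb E_U|\mathrm{Tr}(\rho\hat D_R)|^2\big)^{1/2}\le\mathrm{Tr}(\rho\Gamma_R).\tag{A3}
$$

The axes on which $\hat D_C$ depends take at most $K^{|C|}$ values. Choose a real orthonormal basis $f_0=1,f_1,\dots$ of functions of these axes, and expand $\hat D_C=\sum_\alpha f_\alpha\Xi_{C,\alpha}$. Then $\Xi_{C,0}=D_C$. For $\alpha\ne0$ we have $\Xi_{C,\alpha}=\mathbb E[f_\alpha(\hat D_C-\mathbb 1)]$, so $\|\Xi_{C,\alpha}\|\le\xi_C$ and $P_C\Xi_{C,\alpha}P_C=0$. Independence of the components gives

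$$
\mathbb E_U|\mathrm{Tr}(\rho\hat D_R)|^2=\sum_{(\alpha_C)}\Big|\mathrm{Tr}\Big(\rho\bigotimes_C\Xi_{C,\alpha_C}\Big)\Big|^2.\tag{A4}
$$

We now factor each coefficient, writing $Z,Z',Z''$ for operators of norm at most one. For $\alpha\neq0$,

$$
\Xi_{C,\alpha}=Q_C\Xi_{C,\alpha}+P_C\Xi_{C,\alpha}Q_C=\xi_C(Q_CZ'+Z''Q_C).
$$

For $\alpha=0$ we have $D_C=G_C^{1/2}ZG_C^{1/2}$, with

$$
G_{\{x\}}=\mathbb 1-ah_x,\qquad G_C=\mathbb 1+2^{|C|+1}u^2Q_C\quad(|C|\ge2).
$$

This follows from Eq. (A2) and $D_CP_C=P_CD_C=P_C$.

A trace in Eq. (A4) with $j$ nonzero indices thus splits into $2^j$ terms. Its squared modulus is at most $2^j$ times the sum of their squared moduli. To each term we apply

$$
|\mathrm{Tr}(\rho Y_1^{1/2}ZY_2^{1/2})|^2\le\mathrm{Tr}(\rho Y_1)\,\mathrm{Tr}(\rho Y_2)\qquad(Y_1,Y_2\ge0).
$$

Summing over the indices bounds Eq. (A4) by

$$
\mathrm{Tr}\Big[(\rho\otimes\rho)\prod_C\big(G_C\otimes G_C+\lambda_C(Q_C\otimes\mathbb 1+\mathbb 1\otimes Q_C)\big)\Big],\qquad\lambda_C=2K^{|C|}\xi_C^2 .
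$$

Since $G_C\ge\mathbb 1/2$, each factor is at most $(G_C+2\lambda_CQ_C)^{\otimes2}$. Moreover $2^{|C|+1}u^2+2\lambda_C\le5(4K^3)^{|C|}u^2\le\theta_C$, so $G_C+2\lambda_CQ_C\le\Gamma_C$. The factors are positive and act on disjoint qubits, which proves Eq. (A3).

#### 3. Averaging over $R$

We next show that

$$
\mathbb E_R\Gamma_R\le\mathbb 1.\tag{A5}
$$

Together with Eq. (A3) and Minkowski's inequality, this proves Eq. (4). The argument does not require the $h_x$ to commute.

First, $h_x\le Q_{\{x\}}$ and $u^2\le a$ give $\pm(\Gamma_C-\mathbb 1)\le aK_1^{|C|}Q_C$ and $\|\Gamma_C\|\le(2K_1)^{|C|}$. Telescoping over the components of any set $S$, and using property 2 with $\sum_CK^{|C|}\le K^{|S|}$, we get

$$
\pm(\Gamma_S-\mathbb 1)\le a(2K_1)^{|S|}\sum_CQ_C\le aK_2^{|S|}H_{S^+}.\tag{A6}
$$

Keep all $\Gamma_R$ fixed. For $0\le t\le p$, let $\mu_t$ be the law of a random set containing each label independently with probability $t$. Put $\Omega(t)=\sum_R\mu_t(R)\Gamma_R$. Then $\Omega(0)=\mathbb 1$, and differentiation (Russo's formula) gives

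$$
(1-t)\Omega'(t)=\sum_x\sum_{R\not\ni x}\mu_t(R)\,(\Gamma_{R\cup x}-\Gamma_R).\tag{A7}
$$

We compare all terms with the operators

$$
\mathcal J_y=\sum_{R:\,R\cap\{y\}^+=\emptyset}\mu_t(R)\,h_y\Gamma_R .
$$

These are positive, because in each summand $h_y$ and $\Gamma_R$ act on disjoint qubits.

Fix $x\notin R$. Join two labels when their graph distance is at most two, and let $S$ be the resulting component of $x$ in $R\cup\{x\}$. Put $R'=R\setminus S$. Let $\iota=1$ if $R\cap\{x\}^+=\emptyset$, and $\iota=0$ otherwise. Then

$$
\Gamma_{R\cup x}-\Gamma_R=-\iota\,ah_x\Gamma_R+\mathcal E\,\Gamma_{R'},\qquad
\mathcal E=\Gamma_S-\Gamma_{S\setminus x}+\iota\,ah_x\Gamma_{S\setminus x}.
$$

The first term contributes $-a\sum_x\mathcal J_x$ to Eq. (A7). For the second there are two cases.

- If $S=\{x\}$, then $\mathcal E=\theta_SQ_S\le paK_2H_{S^+}$, by Eq. (A1).
- If $|S|\ge2$, then $\mathcal E\le3aK_2^{|S|}H_{S^+}$. Here we use Eq. (A6) twice, and the fact that $h_x$ commutes with $\Gamma_{S\setminus x}$ when $\iota=1$.

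For each $y\in S^+$, the set $R'$ avoids $\{y\}^+$. Thus $\Gamma_{R'}$ acts outside $B_{S^+}$, and multiplying by it preserves these inequalities. For fixed $x$ and $S$, the sum of $\mu_t(R')h_y\Gamma_{R'}$ over the possible $R'$ is at most $\mathcal J_y$.

Finally, $\mu_t(R)\le(2p)^{|S|-1}\mu_t(R')$. For a given $y$, at most $j\Delta(e\Delta^2)^{j-1}$ pairs $(x,S)$ have $|S|=j$ and $y\in S^+$. Therefore

$$
(1-t)\Omega'(t)\le a\Big[-1+p\Delta K_2+3\Delta K_2\sum_{j\ge2}j\,(2e\Delta^2K_2p)^{j-1}\Big]\sum_y\mathcal J_y .
$$

Using $j\le2^{j-1}$, the bracket is at most $-1+p\Delta K_2+24e\,p\Delta^3K_2^2<0$. Hence $\Omega(p)\le\mathbb 1$, which is Eq. (A5).

#### 4. Shot noise

By Eq. (A2),

$$
\|\mathbb E_U\hat D_C^\dagger\hat D_C\|\le\|D_C\|^2+\xi_C^2\le1+\theta_C .
$$

Given clusters are all components of $R$ with probability at most $\prod_Cp^{|C|}$. Jensen's inequality and an expansion of the product therefore give

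$$
\mathbb E_U\mathrm{Tr}[\rho\hat W^\dagger\hat W]\le\mathbb E_R\prod_C(1+\theta_C)\le\exp\Big(\sum_{\text{clusters }C}p^{|C|}\theta_C\Big)\le e^{Nu^2}\le e^{\zeta_0N|z|^2}.\tag{A8}
$$

The third inequality uses $\sum_{j\ge1}(e\Delta)^{j-1}(pK_1)^j\le1$.

### Appendix B: From $e^{-zH}$ to the fidelity

For a kernel $\kappa$ and a map $z(\zeta)$ chosen below, and for $c\ge4$, define

$$
\hat G=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=c}\kappa(\zeta)\hat W(z(\zeta))\,d\zeta,\qquad
g(E)=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=c}\kappa(\zeta)e^{-z(\zeta)E}\,d\zeta .
$$

Then $\hat G$ is $U$-diagonal and $\mathbb E_U\hat G=g(H)$.

**General case.** Take $z=1/\zeta$ and $\kappa=L!\,\tau^{-L}e^{\tau\zeta}\zeta^{-L-1}$, with $\tau=e^2L^2/\gamma$. Laplace inversion term by term gives

$$
g(E)=L!\sum_{j\ge0}\frac{(-\tau E)^j}{j!\,(j+L)!}=L!\,(\tau E)^{-L/2}\,\mathsf J_L(2\sqrt{\tau E}),
$$

where $\mathsf J_L$ is the Bessel function. Thus $g(0)=1$. Since $|\mathsf J_L|\le1$ on the real line, $|g(E)|\le L!/(eL)^L\le e^{-L}$ for $E\ge\gamma$.

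**Commuting case.** The spectrum of $H$ now consists of integers. Take $\tau=2L+2$ and

$$
z=-\ln(1-1/\zeta),\qquad\kappa=\frac{e^{\tau\zeta}}{(e^\tau-1)\,\zeta(\zeta-1)} .
$$

Again $g(0)=1$. The Laguerre polynomial $\mathsf L_j$ has Laplace transform $(\zeta-1)^j/\zeta^{j+1}$, and $|\mathsf L_j(t)|\le e^{t/2}$ for $t\ge0$ [17]. For integers $E\ge1$ this gives

$$
|g(E)|=\frac1{e^\tau-1}\Big|\int_0^\tau\mathsf L_{E-1}(t)\,dt\Big|\le2e^{-\tau/2}\le e^{-L}.
$$

In both cases,

$$
\frac1{2\pi}\int_{\mathrm{Re}\,\zeta=c}|\kappa|\,|d\zeta|\le e^{\tau c},\qquad|1/z-\zeta|\le1 .
$$

For the logarithm, the second bound follows from $|z\zeta-1|\le2/(3|\zeta|)$ when $|\zeta|\ge4$. The integrand defining $\hat G$ is analytic and decays as $|\zeta|^{-2}$ or faster in vertical strips. Hence $\hat G$ does not depend on $c$, and we may use different contours for the two parts of the variance. For $c\ge2\zeta_0$, the contour satisfies $\mathrm{Re}(1/z)\ge\zeta_0$ and $|z|\le2/c$.

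Let $\hat F$ be the real part of the value of $\hat G$, averaged over all $N_UN_M$ shots. Its mean is $\mathrm{Tr}[\rho g(H)]$, which gives the bias bound in Eq. (5). The law of total variance gives

$$
N_U\mathbb V[\hat F]\le\mathbb V_U[\mathrm{Re}\,\mathrm{Tr}(\rho\hat G)]+\frac1{N_M}\mathbb E_U\mathrm{Tr}(\rho\hat G^\dagger\hat G).
$$

Since $\mathrm{Tr}(\sigma\hat G)=1$ for every $U$, we may replace $\rho$ by $\rho-\sigma$ in the first term. Apply Eq. (4) to each eigenvector of $\rho-\sigma$, and use Minkowski's inequality with $c=2\zeta_0$. The first term is then at most $e^{4\zeta_0\tau}\|\rho-\sigma\|_1^2$.

For the second term, Eq. (A8) and Minkowski's inequality give

$$
\mathbb E_U\mathrm{Tr}(\rho\hat G^\dagger\hat G)\le\exp(2\tau c+4\zeta_0N/c^2).
$$

Taking $c=2\zeta_0\max\{1,(N/\tau)^{1/3}\}$ proves Theorem 1 with $\beta=5\zeta_0$. ∎

### Appendix C: Exact control variates for matrix product states

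#### 1. Parent Hamiltonian and transfer matrices

For an arc $I$ of the ring, write $M^{\mathbf s}$ for the product of the matrices along $I$. Let $\Pi_I$ project onto the space of vectors $|\phi_X\rangle=\sum_{\mathbf s}\mathrm{Tr}(XM^{\mathbf s})|\mathbf s\rangle$, where $X$ ranges over all $\chi\times\chi$ matrices.

We use the uniqueness and gap theorem for injective MPS [13]. It provides $\ell_1$, $n_0$ and $0<\gamma\le1$, depending only on the tensor, with the following property. For $n\ge n_0$, the projectors $h_x=\mathbb 1-\Pi_{[x,x+\ell_1-1]}$ satisfy

$$
H\ge\gamma(\mathbb 1-\sigma),\qquad\sum_{x:\,[x,x+\ell_1-1]\subseteq I}h_x\ge\gamma(\mathbb 1-\Pi_I)\tag{C1}
$$

for every proper arc $I$ of at least $\ell_1$ sites. By construction $h_x|\psi\rangle=0$, and $h_x\Pi_I=0$ for each term in the second sum.

For an operator $Y$ on $I$, define the transfer matrix

$$
T_Y=\sum_{\mathbf s,\mathbf s'}\langle\mathbf s'|Y|\mathbf s\rangle\,M^{\mathbf s}\otimes\overline{M^{\mathbf s'}} .
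$$

It is multiplicative on adjacent arcs: $T_{Y\otimes Y'}=T_YT_{Y'}$. Since $\langle\phi_{X'}|Y|\phi_X\rangle=\mathrm{Tr}[(X\otimes\overline{X'})T_Y]$,

$$
\Pi_IY\Pi_I=0\iff T_Y=0.\tag{C2}
$$

Let $T$ be the transfer matrix of the identity on one site, and let $\pi$ be its spectral projection onto the nonzero eigenvalues. Let $\mathcal A$ be the algebra of matrices $X$ with $X=\pi X\pi$. The element $\tilde T=\pi T$ is invertible in $\mathcal A$, and $T^j=\tilde T^j$ for $j\ge\nu:=\chi^2$.

#### 2. One Pauli pattern realizes all of $\mathcal A$

*Claim.* There are a length $\ell\ge\nu$, a Pauli setting $U^*$ on $\ell$ sites, and a linear map $\Phi$ from $\mathcal A$ to $U^*$-diagonal operators such that $T_{\Phi(X)}=X$.

*Proof.* The map $\Theta(X)=\tilde T^{\ell_0}X\tilde T^{-\ell_0}$ is invertible on $\mathcal A$, and $\dim\mathcal A\le\chi^4$. By the Cayley–Hamilton theorem, the span of any $\chi^4$ consecutive powers of $\Theta$ contains the identity map.

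Take $J=\chi^44^{b\ell_0}$ consecutive slots of $\ell_0$ sites, with $\nu$ further sites at each end. Thus $\ell=J\ell_0+2\nu$. Give each Pauli string $\Sigma$ on $\ell_0$ sites its own run of $\chi^4$ consecutive slots. On that run, choose $U^*$ to diagonalize $\Sigma$.

Placing $\Sigma$ in slot $j\in\{0,\dots,J-1\}$, with the identity elsewhere, gives the transfer matrix

$$
T^{\nu+j\ell_0}\,T_\Sigma\,T^{\nu+(J-1-j)\ell_0}=\tilde T^{\nu}\,\Theta^j(\pi T_\Sigma\pi)\,\tilde T^{\nu+(J-1)\ell_0}.
$$

A linear combination over the run of $\Sigma$ is therefore a $U^*$-diagonal operator with transfer matrix $\tilde T^\nu\pi T_\Sigma\pi\,\tilde T^{\nu+(J-1)\ell_0}$. By injectivity the $T_\Sigma$ span all $\chi^2\times\chi^2$ matrices, so these elements span $\mathcal A$. Choosing preimages of a basis defines $\Phi$. ∎

#### 3. Verification of properties 1–3

Let $B_x=[x-\ell,\,x+\ell_1-1+\ell]$, so that $\Delta=2(\ell_1+2\ell)$ works. Property 1 is part of Eq. (C1). Fix a cluster $C$.

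If $B_C$ is the whole ring, take $P_C=\sigma$ and $\hat O=\mathcal S_U(O)-\mathrm{Tr}[\sigma\mathcal S_U(O)]\mathbb 1$. Then $\mathbb E\hat O=O$ and $P_C\hat OP_C=0$.

Otherwise $B_C$ is a proper arc. It consists of a left window of $\ell$ sites, a core $I$ that supports all $h_x$ with $x\in C$, and a right window of $\ell$ sites. Take $P_C=\Pi_{B_C}$. For an operator $Y$ on the core, put

$$
X(Y)=T^\ell\,T_Y\,T^\ell\,\tilde T^{-(|I|+\ell)}\in\mathcal A .
$$

Place $\Phi(X(Y))$ on the left window. As an operator on $B_C$, it has transfer matrix $X(Y)T^{|I|+\ell}=T^\ell T_YT^\ell$, the same as $Y$. With $Y=\mathcal S_U(O)$, define

$$
\hat O=3^{b\ell}\,\mathbf 1\{U=U^*\text{ on the left window}\}\,\big(Y-\Phi(X(Y))\big).
$$

This operator is $U$-diagonal, and $P_C\hat OP_C=0$ by Eq. (C2).

The axes on the window and on the core are independent, so $\mathbb E\hat O=O-\Phi(X(O))$. Since $P_COP_C=0$, Eq. (C2) gives $T^\ell T_OT^\ell=0$. Hence $X(O)=0$ and $\mathbb E\hat O=O$.

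In both cases, Eq. (C1) gives $\mathbb 1-P_C\le\gamma^{-1}H_{C^+}$. The region $B_C$ has at most $(\ell_1+2\ell)|C|$ sites. The maps $\mathcal S_U$ and $Y\mapsto T_Y$, and the powers of $\tilde T^{-1}$ used above, have norms at most exponential in this number, while $\Phi$ is fixed. Properties 2 and 3 therefore hold with a constant $K$ that depends only on the tensor. ∎

### Appendix D: Lower bounds on the number of settings

Take $m$ blocks of $k$ qubits, and keep any remaining qubits in $|0\rangle$. For $x\in\{0,1\}^m$, let $\sigma_x$ be the state with block $j$ in $(|0^k\rangle+(-1)^{x_j}|1^k\rangle)/\sqrt2$. The target $\sigma=\sigma_0$ has light cones of size $k$.

For two distributions $\mu_\pm$ on $\{0,1\}^m$, define

$$
\rho_\pm=(1-\delta)\sigma+\delta\sum_x\mu_\pm(x)\sigma_x .
$$

Both states are within trace distance $\delta$ of $\sigma$. Their fidelities differ by $\delta(\mu_+(0)-\mu_-(0))$.

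The sign of a block affects its outcome distribution only if none of its qubits is measured along $Z$. Call such a block *visible*. Blocks are visible independently with probability $q=(2/3)^k$.

Suppose that $\mu_+$ and $\mu_-$ have equal marginals on every set of fewer than $d$ coordinates. Run an estimator on $\rho_+$ and on $\rho_-$, with the same settings and the same internal randomness. The outputs $\hat F_\pm$ agree unless some setting has at least $d$ visible blocks. Hence

$$
\omega:=\Pr[\hat F_+\ne\hat F_-]\le N_U\binom md q^d.\tag{D1}
$$

If the fidelities differ by more than $2\epsilon$, then success probability $2/3$ on both states forces $\omega\ge1/3$. The choice $m=d=1$, $k=N$, with $\mu_\pm$ the two point masses, gives the bound for the GHZ state quoted in the main text.

**Part (a).** We use a theorem of Buhrman, Cleve, de Wolf and Zalka [14]. There is an absolute $c_0\in(0,1]$ such that, for $2^{-m}\le\eta\le1/3$, every real polynomial within $\eta$ of $\mathbf 1\{x=0\}$ on $\{0,1\}^m$ has degree at least $c_0\sqrt{m\log_2(1/\eta)}$.

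Set

$$
\eta=\epsilon/\delta,\qquad\Lambda=\log_2(1/\eta),\qquad m=\Big\lfloor\Big(\frac{c_0}{2eq}\Big)^2\Lambda\Big\rfloor,\qquad d=\big\lceil c_0\sqrt{m\Lambda}\big\rceil .
$$

Choose $k_0$ so that $(c_0/2eq)^2\ge2$ for $k\ge k_0$. Then $m\ge\frac12(c_0/2eq)^2\Lambda\ge\Lambda$, so the theorem applies. Also $km\le k(9/4)^k\Lambda\le N$.

Linear programming duality, used as in Ref. [15], gives a function $\phi$ with $\sum_x|\phi(x)|=1$ and $\phi(0)>\eta$ that is orthogonal to all polynomials of degree less than $d$. Let $\mu_\pm$ be twice its positive and negative parts. These are probability distributions with the required marginals, and the two fidelities differ by more than $2\epsilon$.

Our choices give $emq/d\le1/2$ and $d\ge c_0^2\Lambda/(8q)$. Equation (D1) therefore yields

$$
N_U\ge\tfrac13\,2^d\ge\tfrac13(\delta/\epsilon)^{c_0^2(3/2)^k/8}.
$$

**Part (b).** Take $k=4$, for which each block is prepared in depth two. Let $\mu_\pm$ be uniform on the strings of even and odd parity. Then $d=m$, and $\omega\le N_U(16/81)^m$.

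Unbiasedness makes the mean of $Y=\hat F_+-\hat F_-$ equal to $\delta2^{1-m}$. By the Cauchy–Schwarz inequality, $(\mathbb EY)^2\le\omega\,\mathbb EY^2$. Consequently

$$
4\max_\pm\mathbb V[\hat F_\pm]\ge\mathbb V[Y]\ge\delta^24^{1-m}(1/\omega-1),
$$

which gives Eq. (10). ∎

### References

[1] H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] A. Elben *et al.*, Nat. Rev. Phys. **5**, 9 (2023).

[3] Y. Zhou, Q. Liu, Quantum **7**, 1044 (2023); J. Helsen, M. Walter, Phys. Rev. Lett. **131**, 240602 (2023).

[4] B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, A. Elben, PRX Quantum **5**, 010352 (2024), arXiv:2304.12292.

[5] Z. Yang, D. Chen, Z. Li, H. Zhu, arXiv:2511.22509.

[6] S. T. Flammia, Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011); M. P. da Silva, O. Landon-Cardinal, D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).

[7] M. Cramer *et al.*, Nat. Commun. **1**, 149 (2010).

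[8] H.-Y. Huang, J. Preskill, M. Soleimanifar, arXiv:2404.07281; M. Sun, G. Waite, M. Bremner, C. Ferrie, arXiv:2510.08155; Y. Li, O. Gühne, Q. He, arXiv:2610.41808.

[9] A. Moitra, M. Saks, *A polynomial time algorithm for lossy population recovery*, FOCS (2013).

[10] Y. Polyanskiy, A. T. Suresh, Y. Wu, arXiv:1702.05574; A. De, R. O'Donnell, R. Servedio, *Sharp bounds for population recovery* (2017).

[11] A. Orlitsky, A. T. Suresh, Y. Wu, Proc. Natl. Acad. Sci. USA **113**, 13283 (2016).

[12] S. T. Flammia, R. O'Donnell, Quantum **5**, 549 (2021); R. O'Donnell, S. Sharma, arXiv:2510.00230.

[13] M. Fannes, B. Nachtergaele, R. F. Werner, Commun. Math. Phys. **144**, 443 (1992); B. Nachtergaele, Commun. Math. Phys. **175**, 565 (1996); D. Pérez-García, F. Verstraete, M. M. Wolf, J. I. Cirac, Quantum Inf. Comput. **7**, 401 (2007); reviewed in J. I. Cirac *et al.*, Rev. Mod. Phys. **93**, 045003 (2021).

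[14] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, *Bounds for small-error and zero-error quantum algorithms*, FOCS (1999).

[15] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson, *Bounded indistinguishability and the complexity of recovering secrets*, CRYPTO (2016).

[16] C. Borgs, J. Chayes, J. Kahn, L. Lovász, Random Struct. Algorithms **42**, 1 (2013).

[17] G. Szegő, *Orthogonal Polynomials* (American Mathematical Society, 1975).
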